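# Information-Theoretic and Computational Limits of Influence Maximization from Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well $k$ seeds can be chosen in an unknown Independent Cascade network from passively observed cascades. The observed cascades start from independently drawn seeds, at most $ck$ of them in expectation. For arbitrary networks and $c\ge1$, the best previous polynomial-time approximation ratio was $(1-1/e)/(4c)$. We obtain the optimal ratio $1-1/e-\epsilon$ for every constant $c$. More generally, we determine the trade-off between the ratio and the number of cascades, up to a polynomial factor in that number, both for unrestricted and for polynomial-time learners. The lower bounds use two-layer networks with hidden parents. Next, we consider coverage functions with negatively correlated samples, for which the best polynomial-time ratio was known to lie between $0.316$ and $1/2$. We show that it equals $0.4328\ldots$, the root of $\rho=1-e^{\rho-1}$, unless $\mathrm{NP}=\mathrm{RP}$.

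## 1 Introduction

Influence maximization asks for a small set of people from whom a product or an idea will spread as widely as possible. Domingos and Richardson [1] raised the question in the context of marketing. Kempe et al. [2] formalized it for the Independent Cascade (IC) model and gave a $(1-1/e-\epsilon)$-approximation when the network is known. In practice one often has only a record of past cascades, and several works study how to recover the network from such a record [3, 4, 5].

The problem of *influence maximization from samples* [6] consists in choosing the seeds directly from the record. It differs from network recovery. If a node is activated at once in almost every cascade, its parents cannot be identified, yet it may be cheap to activate. The question is how much such nodes must cost the learner.

**Basic diffusion model.** The network has $p$ nodes and an unknown probability $\theta_{u,v}\in[0,1]$ for every ordered pair $u\ne v$. The seeds are active at time $0$. A node $u$ activated at some time gets one independent chance, with probability $\theta_{u,v}$, to activate each inactive $v$ at the next time. Equivalently, each edge is independently *live* with probability $\theta_{u,v}$, and the nodes reachable from the seeds along live edges become active [2]. We set $\theta_{v,v}:=1$.

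Let $\sigma(S)$ be the expected number of nodes activated by the seed set $S$. Let $S^*$ attain $\mathrm{OPT}:=\max_{|S|\le k}\sigma(S)$. A learner sees the activation times in $n$ independent cascades with random seeds, and outputs a set $\hat S$ of at most $k$ nodes.

**Condition 1 (Independent seeds).** *In each cascade, every node $u$ is a seed independently with an unknown probability $q_u$. For known $c\ge1$ and $0<\gamma\le\theta_0\le1-\gamma$,*
$$\gamma\le q_u\le\theta_0\quad\text{for all }u,\qquad \sum_u q_u\le ck .$$

The learner has *ratio* $\beta$ if $\mathbb E\,\sigma(\hat S)\ge\beta\,\mathrm{OPT}$ for every network and every admissible seed distribution. The expectation is over the data and the learner's randomness. Logarithms are natural.

**Related works.** Balkanski et al. [7] showed that coverage functions cannot be maximized within any constant factor from polynomially many sampled values. Chen et al. [8] let each sample also reveal which elements are covered. For negatively correlated samples of size at most $k$, they proved that the optimal ratio is $1/2$. In polynomial time they obtained $(1-1/e)/2$, and they left this gap open.

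In [6], the same authors studied the IC model under Condition 1 with $\theta_0=1-\gamma$. Up to an arbitrarily small loss, their polynomial-time ratio for $c\ge1$ is $(1-1/e)/(4c)$. They reach $1-1/e-O(\epsilon)$ under either of two extra assumptions. One is that every node has a non-negligible chance of being inactive at time $1$. The other is that the cascades have only $\epsilon k$ seeds in expectation. To our knowledge, these are the best ratios known.

Park and Honorio [5] proved that network recovery needs $\Omega(k\log p)$ cascades when nodes have $k$ parents. They use a two-layer network in which a child has hidden parents and one further parent that may activate it regardless of the hidden ones. We call this further parent a *leak*. It limits the information carried by a cascade, after which Fano's inequality applies.

We use this idea to bound approximation ratios. Our leak is a large pool of ordinary nodes, which the learner may also seed. The pool hides the true parents almost perfectly, but using it in their place consumes part of the budget. For $d>0$ and $t\in[0,1]$, define
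$$h_d(t):=1-\Big(1-\frac{t\theta_0}{c}\Big)^d,\qquad \varphi_{\rm stat}(t):=1-t,\qquad \varphi_{\rm comp}(t):=1-e^{t-1},$$
$$\rho_{\rm stat}(d):=\max_t\min\{h_d(t),\varphi_{\rm stat}(t)\},\qquad \rho_{\rm comp}(d):=\max_t\min\{h_d(t),\varphi_{\rm comp}(t)\},$$
$$n_d:=\frac{1}{\gamma(1-\theta_0)^d}.$$

Up to an arbitrarily small error in the ratio, we prove the following.

- With $O(n_d\,p^4\log p)$ cascades, ratio $\rho_{\rm stat}(d)$ is achievable, and ratio $\rho_{\rm comp}(d)$ is achievable in time polynomial in the data (Theorem 10).
- For integer $d$, large $k$ and $p$, and $\gamma\le1/p$, no learner exceeds $\rho_{\rm stat}(d)$ when the number of cascades is below $n_d$ by logarithmic factors (Theorem 4). The corresponding limit for polynomial-time learners is $\rho_{\rm comp}(d)$, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 5).

For instance, $\rho_{\rm stat}(d)=1-\epsilon$ corresponds to $n_d=\gamma^{-1}(1/\epsilon)^{\kappa}$ with $\kappa=\log(1-\theta_0)/\log(1-\epsilon\theta_0/c)$. This exponent tends to $c/\epsilon$ as $\theta_0\to0$. The same ensemble also closes the gap left in [8] (Corollary 14).

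Our learners follow [6, 8] in estimating edges from the first diffusion step, in treating almost surely activated nodes separately, and in covering those nodes with random seeds. The new points are a sharp bound on how few random seeds are needed, the optimization of the gain on top of those nodes, and the matching lower bounds.

## 2 Ensemble of Networks with Independent Seeds

We first construct the ensemble and derive both lower bounds from it. We then give a learner that matches them on arbitrary networks.

### 2.1 A two-layer network with leak nodes

Fix $\delta\in(0,1/10)$, an integer $d\ge1$ and $\theta_0\in(0,1]$. Assume that
$$k\ge\frac{4+2d\theta_0/c}{\delta}.\tag{1}$$
Let $\mathcal C$ be a family of subsets of a finite set $X$, and put
$$m:=\Big\lfloor\frac{ck-1}{\theta_0}\Big\rfloor,\quad D:=\Big\lceil\frac{2k}{\delta}\Big\rceil,\quad r:=\lfloor\delta k\rfloor,\quad G:=\Big\lceil\frac{2\log p}{\delta^3}\Big\rceil,\quad K:=\Big\lceil\frac1\delta\Big\rceil,\quad N:=KrG|X|.$$
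We require
$$p\ge m+D+|\mathcal C|+N.\tag{2}$$
Since $r\ge\delta k/2$, we have $rG\ge\delta^{-2}k\log p$ and $k\le\delta N$. Finally, fix a weight $\lambda\in\{0,1/K,\ldots,1\}$.

The top layer has $m$ *leak nodes*, $D$ *candidates*, and one *set node* for each member of $\mathcal C$. The bottom layer has two parts.

- There are $\lambda N$ *children*, split evenly into $rG$ types. The types form $r$ groups of $G$ types each. Every type has a *leak set* of $d$ leak nodes, and every group $i$ has a *hidden parent* $\pi_i$ among the candidates. A child has incoming edges from the leak set of its type and from the hidden parent of its group.
- There are $(1-\lambda)N$ *element nodes*, split evenly among the elements of $X$. Each has incoming edges from the set nodes that contain its element.

All these edges have probability $1$, and the remaining nodes are isolated. Nature draws $\pi_1,\ldots,\pi_r$ independently and uniformly. Everything else may be revealed to the learner.

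The leak sets are chosen so that knowing them is of little use.

**Lemma 1.** *Draw the $rG$ leak sets independently and uniformly. With probability at least $1/2$, every set of $j\le k$ leak nodes meets at most a fraction $h_d(j/k)+2\delta$ of them.*

*Proof.* By Eq (1),
$$\theta_0(m-d)\ge ck-2-d\theta_0\ge ck(1-\delta/2),$$
and in particular $d<m$. The function $H(x):=1-\max\{1-x,0\}^d$ is concave and nondecreasing on $[0,\infty)$, with $H(0)=0$. Drawing a leak set one node at a time shows that it meets a fixed $j$-set with probability at most
$$H\Big(\frac{j}{m-d}\Big)\le H\Big(\frac{j\theta_0}{ck(1-\delta/2)}\Big)\le\frac{h_d(j/k)}{1-\delta/2}\le h_d(j/k)+\delta .$$
By Hoeffding's inequality, the fraction met exceeds this bound by more than $\delta$ with probability at most $e^{-2\delta^2rG}\le p^{-2k}$. There are at most $(m+1)^k\le p^k$ sets to consider. ∎

We call leak sets with this property *balanced*.

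### 2.2 Lower bounds by a Fano-type inequality

In this subsection $\gamma\le1/p$ and $\gamma\le\theta_0\le1-\gamma$. Leak nodes are seeded with probability $\theta_0$, and all other nodes with probability $\gamma$. Condition 1 holds because $m\theta_0+p\gamma\le ck$. We begin by bounding the information that the dataset $\mathcal D$ carries about one hidden parent.

**Lemma 2.** *For every group $i$,*
$$\mathbb I(\pi_i;\mathcal D)\le nG(1-\theta_0)^d\,\gamma\log(e/\gamma).$$
*In particular, $\mathbb I(\pi_i;\mathcal D)\le\delta$ whenever*
$$n\le\frac{\delta^4\,n_d}{3\log p\,\log(e/\gamma)}.\tag{3}$$

*Proof.* Let $S_l$ be the seed set of cascade $l$. Let $E_l$ indicate that $S_l$ misses the leak set of some type in group $i$, and let $Y_l:=E_l\,\mathbb 1[\pi_i\in S_l]$. If $E_l=0$, all children of group $i$ are active by time $1$, whatever $\pi_i$ is. Hence $\mathcal D$ is a function of $(S_l,Y_l)_{l\le n}$ and of the other hidden parents.

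The other hidden parents are independent of $\pi_i$ and the seeds, and the seeds are independent of $\pi_i$. Therefore
$$\mathbb I(\pi_i;\mathcal D)\le\mathbb I(\pi_i;Y_1,\ldots,Y_n\mid S_1,\ldots,S_n)\le\sum_{l}\mathbb H(Y_l\mid E_l).$$
A union bound gives $\mathbb P[E_l=1]\le G(1-\theta_0)^d$. Given $E_l=1$, the bit $Y_l$ is Bernoulli with mean $\gamma$, so its entropy is at most $\gamma\log(e/\gamma)$. Given $E_l=0$, it is constant. The last claim follows from $G\le3\delta^{-3}\log p$. ∎

For an output $\hat S$, let $tk$ be the number of leak nodes in $\hat S$. Let $y$ be the fraction of $X$ covered by the set nodes in $\hat S$, of which there are at most $(1-t)k$. The next lemma holds for any seed distribution.

**Lemma 3.** *Suppose that the leak sets are balanced, that $k$ members of $\mathcal C$ cover $X$, and that $\mathbb I(\pi_i;\mathcal D)\le\delta$ for all $i$. Then a learner with ratio $\beta$ satisfies*
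$$\mathbb E\big[\lambda h_d(t)+(1-\lambda)y\big]\ge\beta-6\delta .$$

*Proof.* We use Fano's method in its variational form (see [9]). For distributions $P,Q$ and a bounded function $f$,
$$\mathbb E_Pf\le\mathbb{KL}(P\|Q)+\log\mathbb E_Qe^f .$$
Let $P$ be the joint law of $(\pi_i,\hat S)$, let $Q$ be the product of its marginals, and let $f=\mathbb 1[\pi_i\in\hat S]$. Since $\mathbb E_Qf\le k/D$,
$$\mathbb P[\pi_i\in\hat S]\le\mathbb I(\pi_i;\mathcal D)+(e-1)k/D\le2\delta .$$

Counting seeds, children and element nodes, and using balance, we have
$$\sigma(\hat S)\le k+\lambda N\Big(h_d(t)+2\delta+\frac1r\sum_i\mathbb 1[\pi_i\in\hat S]\Big)+(1-\lambda)Ny .$$
Thus $\mathbb E\,\sigma(\hat S)/N\le5\delta+\mathbb E[\lambda h_d(t)+(1-\lambda)y]$.

On the other hand, the hidden parents activate all children. Moreover, some $k-r$ members of the cover of $X$ contain at least a fraction $1-r/k\ge1-\delta$ of $X$. Hence $\mathrm{OPT}\ge(1-\delta)N$ for every choice of hidden parents, and $\mathbb E\,\sigma(\hat S)/N\ge\beta-\delta$. ∎

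We now choose $\lambda$. Let $(\varphi,\rho)$ be either $(\varphi_{\rm stat},\rho_{\rm stat}(d))$ or $(\varphi_{\rm comp},\rho_{\rm comp}(d))$. Both $h_d$ and $\varphi$ are concave, so the minimax theorem gives
$$\min_{\lambda\in[0,1]}\max_t\big[\lambda h_d(t)+(1-\lambda)\varphi(t)\big]=\rho .$$
Rounding the minimizer to a multiple of $1/K$, we obtain an admissible $\lambda$ with
$$\lambda h_d(t)+(1-\lambda)\varphi(t)\le\rho+\delta\qquad\text{for all }t\in[0,1].\tag{4}$$

**Theorem 4.** *Let $\delta\in(0,1/10)$, let $d\ge1$ be an integer, and let $\gamma\le1/p$. Suppose that $k$ satisfies Eq (1) and that $p\ge ck/\theta_0+5k^2\delta^{-3}\log p$. If $n$ satisfies Eq (3), then every learner under Condition 1 has ratio at most*
$$\rho_{\rm stat}(d)+7\delta,$$
*even if it knows the seed distribution.*

*Proof.* Let $|X|=k$ and let $\mathcal C$ consist of the singletons. Then $N\le4k^2\delta^{-3}\log p$ and $D+k\le k^2\delta^{-3}\log p$, so Eq (2) holds. Take balanced leak sets, and take $\lambda$ as in Eq (4) for $\varphi_{\rm stat}$. Every output has $y\le1-t$. By Lemmas 2 and 3, a learner with ratio $\beta$ has $\beta-6\delta\le\rho_{\rm stat}(d)+\delta$. ∎

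For polynomial-time learners we let $\mathcal C$ be a hard instance of maximum coverage. Feige [10, proof of Theorem 5.3] showed that, for every $\eta>0$, it is NP-hard to distinguish the following two cases of an instance $(X,\mathcal C,k)$:

- some $k$ members of $\mathcal C$ cover $X$;
- no $k$ members cover more than a fraction $1-1/e+\eta$ of $X$.

Trading a partial cover against a second cost is in the spirit of Guha and Khuller [11].

**Theorem 5.** *Fix a rational $\delta\in(0,1/10)$ and let $\gamma=1/p$. Let $c\ge1$, $\theta_0\le1-1/p$ and the integer $d\ge1$ be rational-valued functions of $p$, computable in time polynomial in $p$. Suppose that $c/\theta_0\le\sqrt p$ and that $d\theta_0/c$ is bounded. Unless $\mathrm{NP}=\mathrm{RP}$, no learner under Condition 1 that runs in time polynomial in $p$ and obeys Eq (3) has ratio at least*
$$\rho_{\rm comp}(d)+10\delta$$
*for all large $p$ and all $k$.*

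*Proof.* We use such a learner to solve Feige's problem with $\eta=\delta/3$. The right side of Eq (1) is bounded by a constant, and instances with smaller $k$ are solved by enumeration. For the other instances, choose a large $p$, polynomial in the instance size, for which Eq (2) holds. This is possible because $m\le k\sqrt p$.

For each of the $K+1$ values of $\lambda$, draw the leak sets and hidden parents, simulate the cascades, and run the learner. Take the set nodes in its output and add $tk$ further members of $\mathcal C$ greedily. This gives at most $k$ sets. Accept if they cover more than a fraction $1-1/e+\delta/3$ of $X$. In Feige's second case we never accept.

In the first case, consider the $\lambda$ of Eq (4) for $\varphi_{\rm comp}$. The leak sets are balanced with probability at least $1/2$. When they are, Lemmas 2 and 3 and Eq (4) give
$$(1-\lambda)\,\mathbb E[y-\varphi_{\rm comp}(t)]\ge3\delta .$$
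Since $y-\varphi_{\rm comp}(t)\le1$, the event $y\ge\varphi_{\rm comp}(t)+\delta$ then has probability at least $2\delta$.

Because $k$ sets cover $X$, each greedy step multiplies the uncovered fraction by at most $1-1/k$. On the above event, the final uncovered fraction is therefore at most
$$(e^{t-1}-\delta)e^{-t}\le\frac1e-\frac\delta e<\frac1e-\frac\delta3 .$$
We accept with probability at least $\delta$, and repetition gives $\mathrm{NP}=\mathrm{RP}$. ∎

### 2.3 A matching learner

We return to arbitrary networks under Condition 1. Fix a real $d>0$ and $\delta\in(0,1/10)$, and put $\alpha:=(1-\theta_0)^d$. Let $F_v$ be the event that $v$ is still inactive at time $1$. Its probability is
$$\alpha_v:=\prod_u(1-q_u\theta_{u,v}).$$
Let $U$ be the set of nodes $v$ for which the empirical frequency of $F_v$ is less than $\alpha/2$. The learner does not try to estimate the edges into $U$. Instead it learns the function
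$$g(S):=\sigma(S\cup U)-\sigma(U),$$
which does not depend on those edges.

**Lemma 6.** *There is an absolute constant $C$ such that the following holds when*
$$n\ge C\,n_d\,p^4\delta^{-2}\log(p/\delta).\tag{5}$$
*In time polynomial in $n$ and $p$, one can compute numbers $\tilde q_u$ and a polynomial-time evaluable monotone submodular function $\tilde g$ with $\tilde g(\emptyset)=0$. With probability at least $1-\delta$:*

1. *$\alpha_v\le\alpha$ for all $v\in U$;*
2. *$(1-\delta)q_u\le\tilde q_u\le q_u$ for all $u$;*
3. *$|\tilde g(S)-g(S)|\le\delta\,\mathrm{OPT}$ for all $S$.*

*Proof.* Let $\eta:=\delta/(20p^2)$. By Bernstein's inequality, the empirical frequency of an event of probability at most $b$ is within $\eta b$ of that probability, except with probability $2e^{-n\eta^2b/3}$.

Write $S_0$ for a random seed set. For $u\ne v$, put $a:=\alpha_v/(1-q_u\theta_{u,v})\ge\alpha_v$. Then
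$$\mathbb P[F_v,\,u\notin S_0]=(1-q_u)a,\qquad\mathbb P[F_v,\,u\in S_0]=q_ua(1-\theta_{u,v}).\tag{6}$$
We apply Bernstein's inequality to the following events:

- $F_v$, with $b=\max\{\alpha_v,\alpha\}$;
- $\{u\in S_0\}$ and $\{u\notin S_0\}$, with $b=q_u$ and $b=1-q_u$;
- the two events in Eq (6) when $\alpha_v\ge\alpha/4$, with $b=(1-q_u)a$ and $b=q_ua$.

There are at most $5p^2$ events, and $b\ge\gamma\alpha/4=1/(4n_d)$ for each. By Eq (5), all the bounds hold together with probability at least $1-\delta/2$. Assume that they do.

Then $v\in U$ implies $\alpha_v\le\alpha$, and $v\notin U$ implies $\alpha_v\ge\alpha/4$. This proves item 1. For item 2, let $\tilde q_u$ be the empirical frequency of $\{u\in S_0\}$ divided by $1+\eta$.

For $v\notin U$, Eq (6) gives
$$1-\theta_{u,v}=\frac{\mathbb P[F_v,\,u\in S_0]\;(1-q_u)}{\mathbb P[F_v,\,u\notin S_0]\;q_u}.$$
Substituting empirical frequencies changes the right side by at most $(1+\eta)^2/(1-\eta)^2-1\le5\eta$. Subtract $5\eta$ from the resulting estimate of $\theta_{u,v}$ and truncate to $[0,1]$. This gives $\hat\theta_{u,v}$ with
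$$\theta_{u,v}-10\eta\le\hat\theta_{u,v}\le\theta_{u,v}.$$
Give the edges into $U$ probability $0$, and let $\hat\sigma$ be the spread in the estimated network.

Now raise the probabilities of the edges into nodes outside $U$ from $\hat\theta$ to $\theta$, one at a time. The spread is affine in the probability of each edge $(u,v)$. Its slope is at most the expected number of nodes reachable from $v$, hence at most $\sigma(\{v\})\le\mathrm{OPT}$. So for every $W\supseteq U$,
$$0\le\sigma(W)-\hat\sigma(W)\le10\eta p^2\,\mathrm{OPT}=\delta\,\mathrm{OPT}/2 .$$
It follows that $\hat\sigma(S\cup U)-\hat\sigma(U)$ is within $\delta\,\mathrm{OPT}/2$ of $g(S)$.

Finally, draw $O(p^2\delta^{-2}(p+\log(1/\delta)))$ live-edge graphs from $\hat\theta$. Let $\tilde g(S)$ be the average number of nodes reachable from $S$ but not from $U$. This function is monotone and submodular. By Hoeffding's inequality, with probability at least $1-\delta/2$ it is within $\delta/2$ of its mean on all $2^p$ sets. Since $\mathrm{OPT}\ge1$, item 3 follows. ∎

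The nodes of $U$ will be activated by random seeds. We use dependent rounding [12, 13]. Given $x\in[0,1]^p$, it produces in polynomial time a random set $R$ such that
$$\mathbb P[u\in R]=x_u,\qquad |R|\in\Big\{\Big\lfloor\sum_ux_u\Big\rfloor,\Big\lceil\sum_ux_u\Big\rceil\Big\},\qquad\mathbb P[R\cap I=\emptyset]\le\prod_{u\in I}(1-x_u)\ \text{ for all }I.$$
Let $A_v(R):=1-\prod_{u\in R}(1-\theta_{u,v})$ be the probability that $R$ activates $v$ by time $1$.

**Lemma 7.** *Assume items 1 and 2 of Lemma 6. Let $t\in[0,1]$, and let $R$ be the rounding of $x_u:=t\tilde q_u/c$. Then $\mathbb E\,A_v(R)\ge(1-\delta)h_d(t)$ for every $v\in U$.*

*Proof.* Put $s:=t/c\le1$ and $z_u:=q_u\theta_{u,v}\le\theta_0$. Apply the last property of the rounding to the set $I$ consisting of $v$ and its live in-neighbors, and average over $I$. This gives
$$\mathbb E\,A_v(R)\ge1-\prod_u\big(1-(1-\delta)sz_u\big)\ge(1-\delta)\Big(1-\prod_u(1-sz_u)\Big).$$
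The second step holds because $b\mapsto1-\prod_u(1-bsz_u)$ is concave on $[0,1]$ and vanishes at $0$.

The function $\psi(\ell):=-\log(1-s+se^{-\ell})$ is also concave and vanishes at $0$. Put $\ell_u:=-\log(1-z_u)$ and $\bar\ell:=-\log(1-\theta_0)$. We have $\ell_u\le\bar\ell$, and $\alpha_v\le\alpha$ means that $\sum_u\ell_u\ge d\bar\ell$. Therefore
$$-\log\prod_u(1-sz_u)=\sum_u\psi(\ell_u)\ge\frac{\psi(\bar\ell)}{\bar\ell}\sum_u\ell_u\ge d\,\psi(\bar\ell)=-d\log(1-s\theta_0).$$
Thus $1-\prod_u(1-sz_u)\ge h_d(t)$. ∎

Next we show that the contributions of the random seeds and of the remaining seeds add up, whatever the depth of the network.

**Lemma 8.** *For any fixed $U$, there are weights $w_v\ge0$ with $\sum_{v\in U}w_v=\sigma(U)$ such that, for all sets $S$ and $R$,*
$$\sigma(S\cup R)\ge g(S)+\sum_{v\in U}w_vA_v(R).$$

*Proof.* Consider a random live-edge graph. The nodes reachable from $S$ but not from $U$ contribute $g(S)$ in expectation.

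Every node $z$ reachable from $U$ is reachable from some $v\in U$ without using an edge into $U$: take the last node of $U$ on a path to $z$. Assign $z$ to the first such $v$ in a fixed order. Let $w_v$ be the expected number of nodes assigned to $v$, so that the weights sum to $\sigma(U)$.

The assignment does not depend on the edges into $U$. It is therefore independent of the event that $v\in R$ or $v$ has a live edge from $R$. This event has probability $A_v(R)$, and on it every node assigned to $v$ is reachable from $R$. ∎

The last lemma shows that splitting the budget causes no rounding loss, even for small $k$.

**Lemma 9.** *Let $f$ be monotone and submodular with $f(\emptyset)=0$. Let $J\in\{\lfloor\mu\rfloor,\lceil\mu\rceil\}$ be random with mean $\mu\le tk$. The best set of size $k-J$ has expected value at least $\varphi_{\rm stat}(t)f(S^*)$. The greedy set of that size has expected value at least $\varphi_{\rm comp}(t)f(S^*)$.*

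*Proof.* By submodularity, the best set of size $j\le k$ has value at least $(j/k)f(S^*)$. This gives the first claim.

The greedy set of size $j$ has value at least $(1-(1-1/k)^j)f(S^*)$ [14]. Write $k-\mu=j+\xi$ with $j$ an integer and $0\le\xi<1$. Then
$$\mathbb E(1-1/k)^{k-J}=(1-1/k)^j(1-\xi/k)\le e^{-(k-\mu)/k}\le e^{t-1}.\qquad∎$$

Combining these results, we reach the ratios in Theorems 4 and 5.

**Theorem 10.** *Assume Condition 1. Let $d>0$, $t\in[0,1]$ and $\delta\in(0,1/10)$, and let $n$ satisfy Eq (5). For every $k\ge1$, there is a learner with ratio at least*
$$\min\{h_d(t),\varphi_{\rm stat}(t)\}-4\delta,$$
*and a learner running in time polynomial in $n$ and $p$ with ratio at least*
$$\min\{h_d(t),\varphi_{\rm comp}(t)\}-4\delta .$$
*For the best choices of $t$, these are $\rho_{\rm stat}(d)-4\delta$ and $\rho_{\rm comp}(d)-4\delta$.*

*Proof.* Compute $U$, $\tilde q$ and $\tilde g$, and draw $R$ as in Lemma 7. If $|R|>k$, output the empty set. Otherwise choose a set $S$ of size $k-|R|$ by maximizing $\tilde g$, exactly for the first learner and greedily for the second. Output $S\cup R$. Let $\varphi$ be the corresponding function in Lemma 9.

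Condition on an outcome for which items 1–3 of Lemma 6 hold. Then $\sum_ux_u\le tk$, so $|R|\le k$. Lemma 9 applied to $\tilde g$, together with item 3, gives
$$\mathbb E\,g(S)\ge\varphi(t)g(S^*)-2\delta\,\mathrm{OPT}.$$
By Lemmas 7 and 8,
$$\mathbb E\,\sigma(S\cup R)\ge(1-\delta)h_d(t)\,\sigma(U)+\varphi(t)\,g(S^*)-2\delta\,\mathrm{OPT}.$$
Since $\sigma(U)+g(S^*)=\sigma(S^*\cup U)\ge\mathrm{OPT}$, the right side is at least $(\min\{h_d(t),\varphi(t)\}-3\delta)\,\mathrm{OPT}$. The failure event of Lemma 6 costs at most a further $\delta\,\mathrm{OPT}$. ∎

Lastly, we specialize to polynomially many cascades.

**Corollary 11 (Polynomial sample size).**

1. *Fix $c\ge1$ and $\epsilon\in(0,1/10)$. Under Condition 1, a number of cascades polynomial in $p$ and $1/\gamma$ suffices for ratio $1-5\epsilon$, and for ratio $1-1/e-5\epsilon$ in polynomial time. If $\theta_0\le1/2$, then $O(\gamma^{-1}p^4\log p)$ cascades suffice.*
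2. *Let $\theta_0=1/2$, $\gamma=1/p$ and $1\le c\le p^{1/6}$, and let $n=p^a$ for a fixed integer $a\ge9$. The best ratio achievable for all $k$ tends to $1$ if and only if $c=o(\log p)$. For $c\ge\log p$ it is $\Theta((\log p)/c)$.*

*Proof.* For part 1, apply Theorem 10 with $t=\delta=\epsilon$ and $d=\frac{c}{\epsilon\theta_0}\log\frac1\epsilon$. Then $h_d(\epsilon)\ge1-\epsilon$ and $\varphi_{\rm comp}(\epsilon)\ge1-1/e-\epsilon$. The quantity $(1-\theta_0)^{-1/\theta_0}$ is at most $4$ if $\theta_0\le1/2$, and at most $\gamma^{-2}$ otherwise. This gives the stated sample sizes.

For achievability in part 2, apply Theorem 10 with $d=\log_2p$ and $\delta=1/p$, which needs $O(p^8\log p)$ cascades. Since $h_d(t)\ge1-e^{-td/(2c)}$, the ratio tends to $1$ when $c=o(\log p)$. When $c\ge\log p$, taking $t=1/2$ gives ratio $\Omega((\log p)/c)$.

For the converse, take $d=\lceil(a+1)\log_2p\rceil$, $\delta=p^{-1/6}$ and $k=\lceil(4+d)/\delta\rceil$. The hypotheses of Theorem 4 hold for large $p$. Since $h_d(t)\le td/(2c)$, every ratio is at most $d/(d+2c)+7p^{-1/6}$. Both claims follow. ∎

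## 3 Ensemble of Coverage Functions with Correlated Seeds

In this section we turn to the model of [8]. The same ensemble applies, with leak nodes that are always seeded.

### 3.1 Negative correlation of the seeds

The network is now an unknown bipartite graph on $p$ nodes. Its edges have probability $1$ and go from a known top layer $\mathcal L$ to a bottom layer. Seeds are chosen in $\mathcal L$, and $\sigma(S)$ counts only the bottom nodes covered by $S$. A sample consists of a random set $S_0\subseteq\mathcal L$ and the set of nodes that it covers. For $c=1$, the following is the assumption of [8].

**Condition 2 (Negatively correlated seeds).** *Always $|S_0|\le ck$, and $\mathbb P[u\in S_0]\ge\gamma$ for every $u\in\mathcal L$. For all disjoint $I,I'\subseteq\mathcal L$,*
$$\mathbb P[S_0\cap(I\cup I')=\emptyset]\le\mathbb P[S_0\cap I=\emptyset]\;\mathbb P[S_0\cap I'=\emptyset].$$

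For $d=\theta_0=1$ we have $h_1(t)=t/c$. Hence $\rho_{\rm stat}(1)=1/(1+c)$, and $\rho_{\rm comp}(1)$ is the unique root $\rho_c$ of
$$\rho=1-e^{c\rho-1}.$$

### 3.2 Matching lower and upper bounds

**Theorem 12.** *Fix rational $c\ge1$ and $\delta\in(0,1/10)$, and assume Condition 2 with $\gamma=1/|\mathcal L|$. With any number of samples, no learner has ratio greater than $1/(1+c)+7\delta$ for all $p$ and $k$. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time learner has ratio at least $\rho_c+10\delta$ for all $p$ and $k$.*

*Proof.* Use the network of Section 2.1 with $d=\theta_0=1$, placing the isolated nodes in the bottom layer. Let $S_0$ consist of all $m$ leak nodes and one of the other $M:=D+|\mathcal C|$ top nodes, chosen uniformly.

Then $|S_0|=m+1\le ck$, and each top node is seeded with probability at least $1/|\mathcal L|$. The correlation inequality is trivial if $I\cup I'$ contains a leak node. Otherwise it reads
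$$1-\frac{|I|+|I'|}{M}\le\Big(1-\frac{|I|}M\Big)\Big(1-\frac{|I'|}M\Big).$$
So Condition 2 holds.

Every child is covered in every sample, so $\mathbb I(\pi_i;\mathcal D)=0$ for all $n$. Lemma 3 remains valid when only bottom nodes are counted, since both its upper bound on $\sigma(\hat S)$ and its bound $\mathrm{OPT}\ge(1-\delta)N$ still hold. The proofs of Theorems 4 and 5 now apply, with this identity in place of Lemma 2. ∎

**Theorem 13.** *Let $c\ge1$ and $\delta\in(0,1/10)$. Under Condition 2, $O(\gamma^{-1}\delta^{-1}\log(p/\delta))$ samples suffice for ratio $1/(1+c)-3\delta$, and for ratio $\rho_c-3\delta$ in polynomial time.*

*Proof.* Set one sample $S_0$ aside. Let $\alpha_v$ be the probability that the bottom node $v$ is uncovered. Let $U$ contain the bottom nodes that are uncovered in less than a fraction $\delta$ of the other samples.

Suppose that $u$ is not a parent of $v$. Apply Condition 2 to the parents of $v$ and to $\{u\}$. It shows that a sample contains $u$ and leaves $v$ uncovered with probability at least $\gamma\alpha_v$. By Chernoff and union bounds, the following hold with probability at least $1-\delta$:

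- $\alpha_v\le2\delta$ for $v\in U$, and $\alpha_v\ge\delta/2$ for $v\notin U$;
- whenever $\alpha_v\ge\delta/2$ and $u$ is not a parent of $v$, some sample contains $u$ and leaves $v$ uncovered.

No such sample exists when $u$ is a parent of $v$. So on this event the learner knows the parents of every bottom node outside $U$. It can then evaluate $g(S)$, the number of nodes outside $U$ that $S$ covers.

Let $R$ be the dependent rounding of $x_u:=(t/c)\,\mathbb 1[u\in S_0]$. Choose $S$ of size $k-|R|$ by maximizing $g$ exactly or greedily, and output $S\cup R$. Let $\varphi$ be the corresponding function in Lemma 9.

Each $v\in U$ has a parent in $S_0$ with probability at least $1-2\delta$, and that parent is kept in $R$ with probability $t/c$. Applying Lemma 9 conditionally on $S_0$, we obtain
$$\mathbb E\,\sigma(S\cup R)\ge(1-2\delta)\frac tc\,|U|+\varphi(t)\,g(S^*)\ge(1-2\delta)\min\Big\{\frac tc,\varphi(t)\Big\}\,\mathrm{OPT},$$
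because $|U|+g(S^*)\ge\mathrm{OPT}$. Choosing the best $t$ and accounting for the failure probability completes the proof. ∎

The case $c=1$ answers the question of [8].

**Corollary 14 (Samples of size at most $k$).** *Let $\rho_1=0.4328\ldots$ be the root of $\rho=1-e^{\rho-1}$. Consider Condition 2 with $c=1$ and $1/\gamma$ polynomial in $|\mathcal L|$. For every $\epsilon>0$, ratio $\rho_1-\epsilon$ is achievable in polynomial time. Ratio $\rho_1+\epsilon$ is not, even for $\gamma=1/|\mathcal L|$, unless $\mathrm{NP}=\mathrm{RP}$.*

*Proof.* Apply Theorems 12 and 13 with $c=1$ and a rational $\delta<\min\{\epsilon,1\}/10$. ∎

## 4 Conclusion

Two-layer networks with leak nodes and hidden parents are essentially the hardest instances for influence maximization from samples. With independent seeds, they give the curves $\rho_{\rm stat}$ and $\rho_{\rm comp}$, which are attained on all networks. In particular, when the cascades have $O(k)$ seeds in expectation, polynomially many of them allow the same polynomial-time ratio as a known network. With negatively correlated seeds, the ensemble gives the exact polynomial-time threshold $0.4328\ldots$ for coverage functions.

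For fixed accuracy, our necessary and sufficient sample sizes under Condition 1 differ by a factor of $p^4$ and logarithmic terms, and we do not know the right power of $p$. Our lower bounds also need $k$ to be large, so better ratios may be possible for very small budgets. It also remains open whether the same ratios can be reached when only the seeds and the final active set of each cascade are recorded.
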